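# Temporal Smoothing Can Destroy Uniqueness in $\ell_1$-Regularized EEG Source Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** EEG source localization can be posed as a generalized elastic net, with graph total variation in space and a quadratic penalty on differences in time. Without the time penalty, almost every lead field gives a unique reconstruction. We show that this fails for every positive time penalty. Consider a connected mesh with $n$ vertices, $m$ edges and maximum degree $\Delta$, observed by $p<n$ electrodes at $T$ time points. For even $T$ and any lead field $L$ whose columns differ at adjacent vertices, the solution set has the largest possible dimension, $n-\operatorname{rank}L$, on an open set of data. For odd $T$, unit edge weights and almost every $L$, the dimension is at most $\max\{n-\tau-p,0\}$, where $\tau$ is the least number of edges whose removal makes all degrees even. This bound is attained on an open set of data once $T\ge 2\Delta+3$ and $(T-1)(p-1)\ge m$. These constructions use large amplitudes. For $T=2$ and almost every $L$, we characterize nonuniqueness at all amplitudes. On refined regular periodic meshes with a Lipschitz lead field, a polarity reversal whose continuum reconstruction is nonconstant has two minimizers with asymptotically disjoint jumps.

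## 1. Introduction

Electroencephalography (EEG) measures voltages at $p$ electrodes on the scalp. Source localization uses these voltages to estimate the current density at the $n\gg p$ vertices of a cortical mesh. With a *lead field matrix* $L\in\mathbb R^{p\times n}$, the model at time $t$ is $b_t=Lx_t+\varepsilon_t$, where $\varepsilon_t$ is noise. We collect the data in $B=[b_1,\dots,b_T]$ and the sources in $X=[x_1,\dots,x_T]$, and call each $x_t$ a *frame*.

Since $L$ has a large null space, a regularizer must select among the sources that explain the data. Quadratic penalties underlie `sLORETA` [2], total variation on the mesh favors well-delineated regions [3], and the elastic net combines $\ell_1$ and $\ell_2$ terms [4]. Solomon, Renaut and Chung [1] propose the *generalized elastic net*

$$
f(X)=\tfrac12\|LX-B\|_F^2+\tfrac{\lambda^2}{2}\|XD_1\|_F^2+\mu\|D_2X\|_{1,1}, \tag{1}
$$

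where $D_1$ takes differences in time and $D_2$ takes weighted differences across mesh edges. They minimize (1) by the variable projected augmented Lagrangian method (`VPAL`) [5], either over a whole recording or over consecutive windows of two frames.

*Approaches and Challenges.* The convergence result for (1) in [1] assumes that the design matrix $A$ of the two quadratic terms has full column rank, which makes the minimizer unique. This never holds when $p<n$, because a source that is constant in time and lies in $\ker L$ is invisible to both terms. Later work on `VPAL` uses the weaker condition that $A$ and the total variation operator have no common null vector [6, Remark 1].

There is good reason to hope that the rank assumption can be dropped. Tibshirani [7] proved generic uniqueness for the lasso. Ali and Tibshirani [8, Corollary 1] proved it for total variation on a connected graph, with any number of measurements, when design and response have a joint density. The design in (1) is structured, however, so their theorem does not apply. Geometric criteria for a given design [9, 10] and descriptions of solution polyhedra [11] are available. To our knowledge, generic uniqueness for (1) has not been decided.

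*Contributions.* We show that generic uniqueness fails and determine the extent of the failure. The following hold for all $\lambda,\mu>0$.

1. For even $T$ and every $L$ whose columns differ at adjacent vertices, the solution set has dimension $n-\operatorname{rank}L$ on an open set of large-amplitude data. This holds for all positive edge weights (Theorem 1).
2. For odd $T$, unit weights and almost every $L$, the dimension is at most $\max\{n-\tau-p,0\}$, where $\tau$ is the *postman number* of the mesh. Equality holds on an open set of data when $T\ge2\Delta+3$ and $(T-1)(p-1)\ge m$ (Theorem 2). For $p\ge2$, suitable meshes and lead fields attain the bound for every odd $T\ge3$ (Theorem 3).
3. For odd $T$, rationally independent edge weights and almost every $L$, the minimizer is unique for all data (Theorem 4).
4. For $T=2$ and almost every $L$, we identify exactly which data have several minimizers (Theorem 5). On refined regular periodic meshes with a Lipschitz lead field, the ambiguity at a polarity reversal is comparable in size to the reconstruction, provided the continuum reconstruction is nonconstant (Theorem 6).

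The mechanism is that the invisible static component of $X$ is selected as a median of the frames in the total variation seminorm. Nonunique medians for related polyhedral distances appear in [12, 13]. In particular, Comăneci and Joswig [13, Theorem 7] bound the dimension of an asymmetric tropical median by a divisibility argument similar in spirit to our parity argument. Our construction for odd $T$ adapts McGarvey's cancelling pairs of voters [14] to frames constrained by a prescribed lead field.

*Structure.* Section 2 introduces notation and optimality conditions. Section 3 proves the dimension bounds, and Section 4 treats two-frame windows. Sections 5 and 6 discuss consequences, limitations and open questions.

## 2. Background and Problem Setup

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. We assume $1\le p<n$ and, unless stated otherwise, $\lambda,\mu>0$. Orient the edges arbitrarily and set $(Dx)_e=x(v)-x(v')$ for $e=(v,v')$. With positive edge weights $W=\operatorname{diag}(w_e)$, we have

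$$
D_2=WD,\qquad \mathrm{TV}(x)=\|D_2x\|_1,\qquad XD_1=[x_1-x_2,\dots,x_{T-1}-x_T].
$$

The last term of (1) is thus $\mu\sum_t\mathrm{TV}(x_t)$. The experiments in [1] use unit weights.

We write $\mathbf 1\in\mathbb R^T$ for the vector of ones and $\chi_U$ for the indicator vector of a set $U$. The *indicator matrix* $P$ of a partition of $V$ has the indicators of the blocks as its columns. If $\ell_v$ denotes a column of $L$, then

$$
(DL^\top y)_e=\langle y,g_e\rangle,\qquad g_e=\ell_v-\ell_{v'}\quad\text{for }e=(v,v').
$$

An edge $e$ is a *tie* of $x$ if $(Dx)_e=0$, and a *jump* otherwise. The *regions* of $x$ are the connected components of the graph on $V$ formed by its ties. A *sign vector* of $x$ is an $s\in[-1,1]^m$ with $s_e=\operatorname{sign}(Dx)_e$ at every jump. For $s\in[-1,1]^m$ we have $\langle D_2^\top s,x\rangle\le\mathrm{TV}(x)$, with equality exactly for sign vectors. A *sign matrix* $S=[s_1,\dots,s_T]$ of $X$ consists of sign vectors of its frames.

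The set $\mathcal S(L,B)$ of minimizers of (1) is nonempty and convex [8, Lemma 1]. A matrix $X$ belongs to it if and only if some sign matrix of $X$ satisfies

$$
L^\top(B-LX)-\lambda^2XD_1D_1^\top=\mu D_2^\top S. \tag{2}
$$

Since $D_1^\top\mathbf 1=0$, summing (2) over time gives

$$
L^\top(B-LX)\mathbf 1=\mu D_2^\top S\mathbf 1. \tag{3}
$$

**Lemma 1.** *Any two minimizers differ by $z\mathbf 1^\top$ with $z\in\ker L$. In particular, $\dim\mathcal S(L,B)\le n-\operatorname{rank}L$.*

*Proof.* The quadratic part of $f$ is a strictly convex function of $(LX,XD_1)$, and the remaining term is convex. Hence all minimizers share $LX$ and $XD_1$. $\square$

For a small example, take one edge of unit weight, $L=[1\ \ 0]$, $B=[5\ \ {-5}]$, $\lambda^2=\frac12$ and $\mu=1$. Then

$$
x_1=(2,\,1+\theta)^\top,\qquad x_2=(-2,\,-1+\theta)^\top
$$

satisfy (2) for every $\theta\in[-1,1]$.

The *postman number* $\tau$ is the least number of edges whose removal makes every degree of $G$ even. It can be computed in polynomial time [15]. Fix such a smallest set $J\subset E$. It is a forest, since removing a cycle from $J$ would preserve all parities. Thus $(V,J)$ has $\kappa=n-\tau$ components $V_1,\dots,V_\kappa$. Decomposing $E\setminus J$ into cycles and orienting each cycle gives

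$$
\omega\in\{0,\pm1\}^m,\qquad D^\top\omega=0,\qquad \omega_e=0\iff e\in J. \tag{4}
$$

If $G$ has a Hamiltonian cycle, then $\tau\le n/2$. Indeed, the vertices of odd degree cut the cycle into an even number of arcs, and removing either set of alternate arcs makes all degrees even. By Whitney's theorem [16], every triangulation of the sphere without separating triangles has such a cycle.

## 3. Dimension of the Solution Set

Section 3.1 turns a combinatorial pattern of signs into an open set of problems with many minimizers, and applies this to even $T$. Section 3.2 gives upper and lower bounds for odd $T$.

### 3.1. Balanced Sequences and Even Recordings

We call $X^0\in\mathbb R^{n\times T}$ *balanced of order $k$* if

- its first frame has $k$ regions,
- its other frames have no ties, and
- it has a sign matrix $S$ with $D_2^\top S\mathbf 1=0$.

Confining the ties to one frame makes the pattern stable, because any perturbation of that frame can be undone by a static shift.

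**Lemma 2.** *Let $X^0=z\mathbf 1^\top+L^\top Y$ be balanced of order $k$, and let $P$ be the indicator matrix of the regions of $x_1^0$. Suppose that $\operatorname{rank}(LP)=p$, and put*

$$
B^0=LX^0+\lambda^2YD_1D_1^\top .
$$

*Then there are a neighborhood $\mathcal U$ of $(L,B^0)$ and a number $\sigma_0>0$ such that $\dim\mathcal S(L',\sigma B')\ge k-p$ for all $(L',B')\in\mathcal U$ and $\sigma\ge\sigma_0$.*

*Proof.* After division of $X$ by $\sigma$, the problem has lead field $L'$, data $B'$ and parameter $\mu'=\mu/\sigma$. Denote its objective by $f'$, its quadratic part by $q'$, and any minimizer by $X^*$. All limits below are taken as $(L',B',\mu')\to(L,B^0,0)$.

We first show that the time differences converge. Near $L$ we have $\operatorname{rank}L'=p$, so the design matrix of $q'$ has constant nullity $n-p$. The minimum-norm minimizer $X^1$ of $q'$ therefore depends continuously on $(L',B')$. At $(L,B^0)$, the gradient of the quadratic part at $X^0$ is

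$$
L^\top(LX^0-B^0)+\lambda^2X^0D_1D_1^\top=0 .
$$

All minimizers of this quadratic have the same time differences, so $X^1D_1\to X^0D_1$. Moreover,

$$
\tfrac{\lambda^2}{2}\|(X^*-X^1)D_1\|_F^2\le q'(X^*)-q'(X^1)\le\mu'\|D_2X^1\|_{1,1}\to0 .
$$

Hence $\tilde X=X^*+(x_1^0-x_1^*)\mathbf 1^\top$ has first frame $x_1^0$ and tends to $X^0$.

For $\alpha\in\mathbb R^k$ set $X(\alpha)=\tilde X+P\alpha\mathbf 1^\top$. Every tie of $x_1^0$ is a tie of the first frame of $X(\alpha)$, and all other entries of $DX^0$ are nonzero. Thus there is an $\epsilon>0$ such that the balancing matrix $S$ is a sign matrix of $X(\alpha)$ whenever $\|\alpha\|<\epsilon$ and $\|\tilde X-X^0\|_F<\epsilon$.

Now impose $(B'-L'X(\alpha))\mathbf 1=0$, that is,

$$
T\,L'P\alpha=(B'-L'\tilde X)\mathbf 1 .
$$

The right side tends to $(B^0-LX^0)\mathbf 1=0$, and $L'P$ tends to a matrix of rank $p$. Near the limit, the solutions therefore form an affine space of dimension $k-p$ that meets the ball $\|\alpha\|<\epsilon$. For a solution in this ball, the convex function $\zeta\mapsto f'(X(\alpha)+\zeta\mathbf 1^\top)$ has the subgradient

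$$
L'^\top(L'X(\alpha)-B')\mathbf 1+\mu'D_2^\top S\mathbf 1=0
$$

at $\zeta=0$. Since $X^*$ has the form $X(\alpha)+\zeta\mathbf 1^\top$, we obtain $f'(X(\alpha))\le f'(X^*)$. All these $X(\alpha)$ are minimizers. $\square$

For even $T$, a single oscillating scalp pattern suffices.

**Theorem 1.** *Let $T$ be even, let the positive edge weights be arbitrary, and suppose that $g_e\ne0$ for every edge. Fix an odd integer $j$ and let $a_t=\cos\big(\pi j(t-\frac12)/T\big)$. For every $b\in\mathbb R^p$ outside a union of at most $m$ hyperplanes, there are a neighborhood $\mathcal U$ of $ba^\top$ and a number $\sigma_0$ such that*

$$
\dim\mathcal S(L,\sigma B)=n-\operatorname{rank}L\qquad\text{for all }B\in\mathcal U,\ \sigma\ge\sigma_0 .
$$

*Proof.* Let the columns of $O$ be an orthonormal basis of the range of $L$. Replacing $(L,B)$ by $(O^\top L,O^\top B)$ changes $f$ by a constant, so we may assume that $\operatorname{rank}L=p$.

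We have $a_{T+1-t}=-a_t$. No $a_t$ vanishes, since the odd number $j(2t-1)$ is not a multiple of $T$. Also $D_1D_1^\top a=\nu a$ with $\nu=2-2\cos(\pi j/T)\ge0$. Put

$$
y=(LL^\top+\lambda^2\nu I)^{-1}b,
$$

and exclude the hyperplanes on which $\langle y,g_e\rangle=0$ for some $e$. Then no frame of $X^0=L^\top ya^\top$ has a tie, and the signs of frames $t$ and $T+1-t$ cancel. So $X^0$ is balanced of order $n$. Lemma 2 applies with $P=I$, $Y=ya^\top$ and $B^0=ba^\top$. Lemma 1 gives the matching upper bound. $\square$

### 3.2. Parity Analysis for Odd Recordings

An odd number of real numbers has a unique median, which suggests that odd $T$ might restore uniqueness. On a graph with cycles, however, the signs need not cancel on each edge. It is enough that their sum is a circulation.

*Assumptions and Settings.* We use two general position conditions on the lead field.

**Assumption 1.** For every partition of $V$ into $k$ blocks, with indicator matrix $P$:

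- (a) $\operatorname{rank}(LP)=\min\{k,p\}$;
- (b) if $k>p$, then the range of $(LP)^\top$ contains no nonzero vector of the form $P^\top D_2^\top h$ with $h\in\mathbb Z^m$.

**Assumption 2.** For every forest $F\subset E$ with at most $p$ edges, the vectors $g_e$, $e\in F$, are linearly independent.

Neither condition involves $T$, $B$, $\lambda$ or $\mu$.

**Lemma 3.** *For fixed edge weights, Assumptions 1 and 2 hold for almost every $L$.*

*Proof.* The linear maps $L\mapsto LP$ and $L\mapsto(g_e)_{e\in F}$ are surjective, because $P$ has independent columns and the rows of $D$ indexed by a forest are independent. Preimages of null sets under these maps are null. Rank-deficient matrices form a null set. For $k>p$ and a fixed nonzero $\beta\in\mathbb R^k$, the matrices $M\in\mathbb R^{p\times k}$ with $\operatorname{rank}[M^\top\ \beta]\le p$ form a proper algebraic subset, which is also null. There are only countably many conditions. $\square$

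The next lemma shows that generic nonuniqueness always comes from a circulation.

**Lemma 4.** *Let Assumption 1 hold and suppose that $\dim\mathcal S(L,B)\ge1$. Let $X$ lie in the relative interior of $\mathcal S(L,B)$, with a sign matrix $S$ satisfying (2). Let $F$ be the set of edges that are ties of at least one frame of $X$, and let $(V,F)$ have $k$ components. Then*

$$
\dim\mathcal S(L,B)\le k-p,\qquad (B-LX)\mathbf 1=0,\qquad D_2^\top S\mathbf 1=0 .
$$

*Proof.* Let $P$ be the indicator matrix of the components. By Lemma 1, every direction of the solution set has the form $z\mathbf 1^\top$ with $Lz=0$, and the quadratic terms are constant along it. Therefore

$$
\epsilon\mapsto\sum_{t,e}w_e\,|(Dx_t)_e+\epsilon(Dz)_e|
$$

is constant near $0$. A sum of convex functions is differentiable at a point only if each summand is, so $(Dz)_e=0$ for all $e\in F$. Thus $z=P\alpha$ with $LP\alpha=0$. Assumption 1(a) now gives $k>p$ and the dimension bound.

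Put $r=(B-LX)\mathbf 1$. By (3),

$$
(LP)^\top r=\mu P^\top D_2^\top S\mathbf 1 .
$$

The right side involves only edges between different components. On such an edge, $(S\mathbf 1)_e$ is a sum of $T$ numbers $\pm1$ and hence an integer. By Assumption 1(b), both sides vanish. Since $(LP)^\top$ is injective, $r=0$, and (3) yields $D_2^\top S\mathbf 1=0$. $\square$

For the lower bound we realize the circulation (4) with frames whose differences lie in the row space of $L$. Each pair of frames corrects up to $p-1$ edges and cancels on all others.

**Lemma 5.** *Let the weights be one, let Assumption 2 hold, and let $T\ge2\Delta+3$ be odd. Suppose that $z$ is constant on each of $V_1,\dots,V_\kappa$ and has at most $(T-1)(p-1)$ jumps. Then there is a balanced matrix $X^0=z\mathbf 1^\top+L^\top Y$ with first frame $z$.*

*Proof.* Write $T=2q+1$. Every jump of $z$ lies outside $J$, so $\omega_e=\pm1$ there. Let

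$$
R=\{e:\omega_e(Dz)_e<0\}.
$$

After replacing $\omega$ by $-\omega$ if necessary, $R$ contains at most half of the jumps. Hence $|R|\le q(p-1)$.

Vizing's theorem [17] states that the edges of a simple graph of maximum degree at most $\Delta$ split into $\Delta+1$ matchings. Since $q\ge\Delta+1$, we can split $R$ into $q$ matchings, possibly empty. If two of them differ in size by at least two, their union has a path component with one more edge from the larger matching. Exchanging the two matchings along this path reduces the sum of the squared sizes. We may therefore assume that the sizes differ by at most one, so that each is at most $p-1$.

Let $M$ be one of these matchings. For any edge $e\notin M$, the set $M\cup\{e\}$ is a forest with at most $p$ edges. By Assumption 2, $g_e$ is not in the span of $\{g_{e'}:e'\in M\}$. A real vector space is not a finite union of proper subspaces, so there is a $y\in\mathbb R^p$ with

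$$
\langle y,g_e\rangle=0\iff e\in M .
$$

By independence, there is also a $y'$ with $\langle y',g_e\rangle=\omega_e-(Dz)_e$ for all $e\in M$. Consider the two frames

$$
z+L^\top(y'+Ky),\qquad z+L^\top(y'-Ky).
$$

Both have difference $\omega_e$ across each $e\in M$. For large $K$, their differences across every other edge are nonzero and of opposite signs. Their sign vectors thus sum to $2\omega$ on $M$ and to zero elsewhere.

Use the $q$ pairs as frames $2,\dots,T$. For the first frame $z$, set $s_1=-\omega$ on $R$ and $s_1=\omega$ elsewhere. This is a sign vector of $z$ by the definition of $R$. Then $S\mathbf 1=\omega$, and (4) shows that $X^0$ is balanced. $\square$

**Theorem 2.** *Let $T$ be odd, let the weights be one, and let Assumptions 1 and 2 hold.*

1. *For every $B$, we have $\dim\mathcal S(L,B)\le\max\{n-\tau-p,0\}$.*
2. *If $T\ge2\Delta+3$ and $(T-1)(p-1)\ge m$, equality holds on a nonempty open set of data.*
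3. *If $T\ge2\Delta+3$ and $(T-1)(p-1)<m$, then on a nonempty open set of data*

$$
\dim\mathcal S(L,B)\ge\Big\lfloor\frac{(n-\tau)(T-1)(p-1)}{2m}\Big\rfloor-p .
$$

*Proof.* For part 1, suppose that the dimension is positive, and let $U$ be one of the $k$ components in Lemma 4. Summing $D^\top S\mathbf 1=0$ over $U$ gives

$$
\sum_{e\in\partial U}\pm(S\mathbf 1)_e=0,
$$

where $\partial U$ is the set of edges with exactly one endpoint in $U$. Each term is odd, so $|\partial U|$ is even. The degrees in $G$ of the vertices of $U$ therefore have an even sum, and $U$ contains an even number of vertices of odd degree.

Pair these vertices, join each pair by its path in a spanning tree of $U$, and take the symmetric difference of the paths. Doing this in all components gives at most $n-k$ edges whose removal makes every degree of $G$ even. Hence $\tau\le n-k$, and Lemma 4 gives the bound.

For part 2, we may assume that $\kappa>p$. Give $z$ distinct constant values on $V_1,\dots,V_\kappa$. It has $\kappa$ regions and at most $m$ jumps. Lemmas 5 and 2, together with Assumption 1(a), give dimension at least $\kappa-p$ on an open set.

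For part 3, let $j=\lfloor\kappa(T-1)(p-1)/(2m)\rfloor$, so that $j<\kappa$. We may assume that $j>p$. Choose the $j$ sets $V_i$ with the smallest boundaries. Since $\sum_i|\partial V_i|\le2m$, their boundaries contain at most $2mj/\kappa\le(T-1)(p-1)$ edges in total. Give $z$ distinct nonzero values on these sets and the value zero elsewhere. It has at least $j$ regions, and Lemmas 5 and 2 apply again. $\square$

For a triangulated sphere without separating triangles, $\tau\le n/2$ and $m<3n$. The bound in part 3 is then at least $\lfloor(T-1)(p-1)/12\rfloor-p$.

If we ask only for an open set of lead fields, three frames are enough.

**Theorem 3.** *Let the weights be one, let $p\ge2$, and let $T\ge3$ be odd. There is a nonempty open set of pairs $(L,B)$ on which*

$$
\dim\mathcal S(L,B)\ge\frac{n-2\tau}{\Delta^2+1}-p .
$$

*If $G$ is a triangulation of the sphere with all degrees even, there is a nonempty open set on which $\dim\mathcal S(L,B)=n-p$.*

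*Proof.* Suppose first that $[x_1,x_2,x_3]$ is balanced of order $k\ge p$. By Lemma 3, we can choose an $L$ satisfying both assumptions whose first two rows approximate $x_2-x_1$ and $x_3-x_1$ as closely as we like. Replacing $x_2$ and $x_3$ by $x_1$ plus these rows then changes no sign. Choose $y$ with $\langle y,g_e\rangle\ne0$ for all $e$, and append $(T-3)/2$ pairs $x_1\pm KL^\top y$ with $K$ large. The result is balanced, and Lemma 2 gives dimension at least $k-p$ on an open set. For $k<p$ this bound is trivial. It remains to construct the three frames.

At least $n-2\tau$ vertices meet no edge of $J$. Choose among them a maximal set $U$ with pairwise distances at least three. A ball of radius two has at most $\Delta^2+1$ vertices, so $|U|\ge(n-2\tau)/(\Delta^2+1)$. We may take the edges at $U$ to be oriented away from $U$.

Assign distinct numbers $\pi(v)$ to the vertices outside $U$. Take $\pi(v)\in(0,1)$ if $v$ is joined to $U$ by an edge with $\omega_e=-1$, and $\pi(v)>1$ otherwise. Note that each $v$ has at most one neighbor in $U$. Define

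$$
(x_1,x_2,x_3)(v)=\begin{cases}(1,\,0,\,-1),&v\in U,\\ (0,\,\pi(v),\,-\pi(v)),&v\notin U.\end{cases}
$$

On an edge at $U$, the three signs are $(1,-1,\omega_e)$. On any other edge, the last two signs cancel and the first frame is tied, so we may choose $(s_1)_e=\omega_e$. The signs sum to $\omega$, and the sequence is balanced of order at least $|U|$.

For the second claim, a triangulation of the sphere with even degrees has a proper coloring $c:V\to\{0,1,2\}$ by Heawood's theorem [18]. Let $x_t(v)=(c(v)+t)\bmod 3$, which is Condorcet's cyclic voting profile. No frame has a tie. Along an edge from color $i$ to color $i+1\pmod 3$, the value rises in two frames and falls in one. The neighbors of each vertex alternate between the other two colors, so the summed signs form a circulation. The sequence is balanced of order $n$. Since lead fields near $L$ have rank $p$, Lemma 1 gives equality. $\square$

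Lemma 4 also shows when uniqueness survives. The first two cases below recover the conclusion of [8] for graph total variation, here for every data vector.

**Theorem 4.** *Let Assumption 1 hold. The minimizer of (1) is unique for every $B$ in each of the following cases: $T=1$; $\lambda=0$; or $T$ is odd and the weights $w_e$ are linearly independent over $\mathbb Q$.*

*Proof.* If $T=1$ and uniqueness fails, Lemma 4 gives $\mathrm{TV}(x_1)=\langle D_2^\top s_1,x_1\rangle=0$. Then $k=1$, which contradicts $k>p$. If $\lambda=0$, the problem splits into $T$ problems with one frame each.

In the last case, nonuniqueness gives $k\ge2$, so a component $U$ in Lemma 4 has nonempty boundary. Summing $D_2^\top S\mathbf 1=0$ over $U$ gives a vanishing combination of the weights on $\partial U$ with odd integer coefficients. This contradicts independence. $\square$

## 4. Two-Frame Windows

The lower bounds above require large amplitudes. We now consider $T=2$, the window length used by the sequential method of [1], and remove this restriction.

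### 4.1. The Windowed Problem

Put $\bar b=(b_1+b_2)/2$ and $d=(b_1-b_2)/2$. Let $\hat u$ be the unique minimizer of the strictly convex function

$$
\phi(u)=\|Lu-d\|_2^2+2\lambda^2\|u\|_2^2+2\mu\,\mathrm{TV}(u),
$$

and define

$$
Q=\{z:|(Dz)_e|\le|(D\hat u)_e|\text{ for all }e\},\qquad Z=\{z\in Q:Lz=\bar b\}.
$$

Let $\hat u$ have $k$ regions, with indicator matrix $P$.

**Theorem 5.** *Let $T=2$, with arbitrary positive weights.*

1. *For any $L$, if $Z\ne\emptyset$, then $\mathcal S(L,B)=\{[z+\hat u,\ z-\hat u]:z\in Z\}$. If $\bar b$ lies in the relative interior of $LQ$, and in particular if $b_2=-b_1$, this set has dimension $k-\operatorname{rank}(LP)\ge k-p$.*
2. *If Assumption 1 holds and $Z=\emptyset$, the minimizer is unique.*

*Proof.* Write $x_1=z+u$ and $x_2=z-u$. The identity $|\alpha+\beta|+|\alpha-\beta|=2\max\{|\alpha|,|\beta|\}$ gives

$$
f(X)=\phi(u)+\|Lz-\bar b\|_2^2+2\mu\sum_ew_e\max\{|(Dz)_e|-|(Du)_e|,\,0\}.
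$$

Thus $f(X)\ge\phi(\hat u)$, with equality exactly when $u=\hat u$ and $z\in Z$. The set $Q$ spans the range of $P$ and contains $0$ in its relative interior. The relative interior of $LQ$ is the image of that of $Q$, which gives the dimension formula.

For part 2, suppose that the minimizer is not unique, and take $X$ and $S$ from Lemma 4. Then $Lz=\bar b$ and $D_2^\top s_2=-D_2^\top s_1$. Consequently,

$$
2\,\mathrm{TV}(u)\ge2\langle D_2^\top s_1,u\rangle=\mathrm{TV}(x_1)+\mathrm{TV}(x_2)\ge2\,\mathrm{TV}(u).
$$

Equality holds throughout, so $s_1$ is a sign vector of $u$ and $|Dz|\le|Du|$ entrywise. The first column of (2) reads

$$
L^\top(d-Lu)-2\lambda^2u=\mu D_2^\top s_1 .
$$

This is the optimality condition for $\phi$. Hence $u=\hat u$ and $z\in Z$, a contradiction. $\square$

### 4.2. Scaling with Mesh Resolution

Let $G_N$ be the regular triangulation of the torus. Its vertex set is $\mathbb Z_N^2$, and edges of unit weight join $v$ to $v+(1,0)$, $v+(0,1)$ and $v+(1,1)$. Fix a Lipschitz function $\Lambda:\mathbb R^2/\mathbb Z^2\to\mathbb R^p$, a vector $d\in\mathbb R^p$ and numbers $\lambda_0,\mu_0>0$. Set

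$$
\ell_v=N^{-2}\Lambda(v/N),\qquad \lambda=\lambda_0/N,\qquad \mu=\mu_0/N,\qquad B=[d,\,-d]. \tag{5}
$$

On samples of a smooth function $u$, the values of $\phi$ are Riemann sums that converge to

$$
\Phi(u)=\Big\|\int\Lambda u-d\Big\|_2^2+2\lambda_0^2\int u^2+2\mu_0\mathcal V(u),\qquad
\mathcal V(u)=\int\big(|\partial_1u|+|\partial_2u|+|\partial_1u+\partial_2u|\big).
$$

**Assumption 3.** Some smooth function has a smaller value of $\Phi$ than the best constant function.

This assumption excludes only the case in which the continuum reconstruction is constant. For example, if $\int\Lambda=0$, it holds exactly when $\int\langle d,\Lambda\rangle u>\mu_0\mathcal V(u)$ for some smooth $u$, a condition independent of $\lambda_0$.

**Theorem 6.** *Under (5) and Assumption 3, there are constants $c,C>0$ such that the following holds for all large $N$. The solution set has dimension at least $cN$. It contains two matrices $X^\pm$, with entries bounded by $C$, such that $x_1^+-x_1^-$ has oscillation at least $c$ and*

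$$
\mathrm{TV}(x_1^+-x_1^-)\ge\Big(1-\frac CN\Big)\big(\mathrm{TV}(x_1^+)+\mathrm{TV}(x_1^-)\big)\ge cN .
$$

*At most $CN$ of the $3N^2$ edges are jumps of both $x_1^+$ and $x_1^-$.*

The two reconstructions are thus asymptotically as far apart in total variation as the triangle inequality allows.

*Proof.* Constants may depend on $\Lambda,d,\lambda_0,\mu_0$ and $p$, but not on $N$.

*Step 1: upper bounds for $\hat u$.* Put

$$
\rho=d-L\hat u,\qquad \psi=\frac{L^\top\rho}{2\lambda^2},\qquad \gamma=\frac{\mu}{2\lambda^2}=\frac{\mu_0N}{2\lambda_0^2}.
$$

Optimality of $\hat u$ means that

$$
\psi-\hat u=\gamma D^\top s \tag{6}
$$

for a sign vector $s$ of $\hat u$. Since $\phi(\hat u)\le\phi(0)$, we have $\|\rho\|_2\le\|d\|_2$. As $\psi(v)=\langle\rho,\Lambda(v/N)\rangle/(2\lambda_0^2)$, it follows that $\|\psi\|_\infty\le C$ and $\|D\psi\|_\infty\le C/N$.

Solutions of (6) depend nonexpansively on $\psi$ in the maximum norm (Appendix A). Comparing $\hat u$ with zero and with its own lattice translates gives

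$$
\|\hat u\|_\infty\le C,\qquad \|D\hat u\|_\infty\le C/N. \tag{7}
$$

Summing (6) over a level set $U_\xi=\{\hat u>\xi\}$ gives $\gamma|\partial U_\xi|\le CN^2$. Hence

$$
|\partial U_\xi|\le CN\qquad\text{for every }\xi. \tag{8}
$$

*Step 2: lower bounds for $\hat u$.* Let $\xi_0=\min\hat u$ and $\delta=\max\hat u-\xi_0$. Dropping the total variation term and using (7), we find

$$
\phi(\hat u)\ge\phi(\xi_0\chi_V)-C\delta\ge\Phi(\xi_0)-C/N-C\delta .
$$

On the other hand, sampling the function in Assumption 3 shows that, for large $N$, $\phi(\hat u)$ lies a fixed amount below the minimum of $\Phi$ over constants. Therefore $\delta\ge c$.

Let $\hat u$ attain its minimum at $v_0$ and its maximum at $v_1$. By (7), it takes at least $cN$ distinct values along any path between them. Theorem 5 now gives the dimension bound.

For integers $0\le i\le c'N$, join $v_0+(i,i)$ to $v_1+(i,i)$ by moving first horizontally and then vertically. For $c'<1$, these paths use different rows and different columns, so they are edge-disjoint. If $c'$ is small, (7) shows that $\hat u$ changes by at least $\delta/2$ along each path. Thus

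$$
\mathrm{TV}(\hat u)\ge cN. \tag{9}
$$

*Step 3: the two minimizers.* The Hobby–Rice theorem [19] states that, given $p$ integrable functions on an interval, some function with values $\pm1$ and at most $p$ sign changes is orthogonal to all of them. Apply it to the components of $\xi\mapsto L\chi_{U_\xi}$ on $[\xi_0,\xi_0+\delta]$, and call the resulting function $\vartheta$. Define

$$
z(v)=\int_{\xi_0}^{\hat u(v)}\vartheta(\xi)\,d\xi .
$$

Then $Lz=\int\vartheta(\xi)L\chi_{U_\xi}\,d\xi=0$ and $|Dz|\le|D\hat u|$. By Theorem 5, both

$$
X^\pm=[\pm z+\hat u,\ \pm z-\hat u]
$$

are minimizers. Their entries are bounded by (7).

We have $|(Dz)_e|=|(D\hat u)_e|$ unless $e\in\partial U_\xi$ for a switching point $\xi$ of $\vartheta$. By (8), there are at most $CN$ exceptional edges. Every other edge is a tie of $\hat u+z$ or of $\hat u-z$. By (7), we also have $\mathrm{TV}(z)\ge\mathrm{TV}(\hat u)-C$. Since

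$$
\mathrm{TV}(x_1^+-x_1^-)=2\,\mathrm{TV}(z),\qquad \mathrm{TV}(x_1^+)+\mathrm{TV}(x_1^-)=2\,\mathrm{TV}(\hat u),
$$

the stated inequalities follow from (9).

Finally, $\vartheta$ is constant on some interval of length at least $\delta/(p+1)$. By (7), every point of that interval is within $C/N$ of a value of $\hat u$. Hence the oscillation of $z$ is at least $\delta/(p+1)-2C/N$. $\square$

## 5. Discussion

Theorems 1 and 2 limit how far the analysis in [1] can be extended. Its rank assumption cannot be replaced by a generic condition on the lead field and data while retaining uniqueness. The null space condition of [6] does not suffice either. For (1) it reads $L\chi_V\ne0$, which follows from Assumption 1.

The ambiguity also passes to the inner problem of `VPAL`. Let $X$ and $S$ satisfy (2), and let $X'$ be another minimizer. By Lemma 1 and (3), $\langle D_2^\top S,X'-X\rangle=0$. The total variation terms of $X$ and $X'$ agree, so $S$ is a sign matrix of $X'$ as well. With penalty parameter $\eta$ and scaled multiplier $\mu S/\eta^2$, every pair $(X',D_2X')$ therefore minimizes the augmented Lagrangian and leaves the multiplier unchanged. This does not contradict convergence to some minimizer, but it means that the objective alone does not specify the reconstruction.

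All recording and window lengths in the experiments of [1] are even. At the largest size considered there, $n=74{,}382$ and $p=231$, Theorem 1 gives solution sets of dimension at least $74{,}151$ whenever adjacent columns of the lead field differ. For a triangulated sphere of the smallest size, $n=2{,}004$, with $p=231$ and $\Delta\le13$, the bound of Theorem 2 is attained for every odd $T\ge29$ and almost every lead field.

We do not claim that the particular data sets in [1] have several minimizers. The amplitude threshold in Section 3 depends on $\lambda$ and $\mu$, and the required resolution in Theorem 6 depends on $\lambda_0$. Theorem 6 also uses the translation invariance of the mesh. Under Assumption 1, Lemma 4 provides a simple certificate: a minimizer is unique whenever its residuals do not sum to zero over time.

## 6. Conclusions & Outlook

A quadratic penalty on time differences removes the generic uniqueness of graph total variation regularization. For almost every lead field, the largest dimension of the solution set is $n-p$ for even recordings. For sufficiently long odd recordings with unit weights and $p\ge2$, it is $\max\{n-\tau-p,0\}$. Combining an odd number of frames with rationally independent edge weights restores generic uniqueness, while neither measure is sufficient alone.

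Two questions remain open. One is the exact dimension for a prescribed lead field when $T$ is odd and below the threshold of Theorem 2. The other is whether Theorem 6 extends to irregular cortical meshes and longer windows.

## Appendix A. Derivation of the Maximum Norm Estimate

The estimate used in Theorem 6 is the standard comparison principle for total variation denoising. Suppose that

$$
\psi-u=\gamma D^\top s,\qquad \psi'-u'=\gamma D^\top s',
$$

where $s$ and $s'$ are sign vectors of $u$ and $u'$. Let $U$ be the set on which $u-u'$ is largest, and orient the edges of $\partial U$ outward. On each such edge $(Du)_e>(Du')_e$, so $s_e\ge s'_e$. Summing over $U$ gives

$$
\sum_{v\in U}\big[(\psi-\psi')(v)-(u-u')(v)\big]=\gamma\sum_{e\in\partial U}(s_e-s'_e)\ge0 .
$$

Thus $\max(u-u')\le\max(\psi-\psi')$. Exchanging the two pairs yields $\|u-u'\|_\infty\le\|\psi-\psi'\|_\infty$.
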